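\documentclass[10pt,twocolumn,twoside]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}

\newcommand{\x}{\boldsymbol{x}}
\newcommand{\z}{\boldsymbol{z}}
\newcommand{\e}{\boldsymbol{e}}
\newcommand{\dd}{\boldsymbol{d}}
\newcommand{\bb}{\boldsymbol{b}}
\newcommand{\sg}{\boldsymbol{\sigma}}
\newcommand{\bnu}{\boldsymbol{\nu}}
\newcommand{\one}{\boldsymbol{1}}
\newcommand{\jj}{\mathrm{j}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title{Exact network-independent convergence criteria for distributed load control with saturating loads and common linear grid and actuator dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Flexible loads can share a generation shortfall at least disutility by integrating a frequency-based estimate of the mismatch, exchanging gradients, and clipping consumption at its limits. Brooks and Barooah proved convergence of this Distributed Gradient Projection (DGP) algorithm, and left open the effects of generator feedback, actuator lag, and time-varying communication. We determine these effects exactly for the continuous-time, constant-gain, noise-free algorithm. We assume a single grid frequency, stable linear dynamics common to all loads, a stable unclipped loop, and strictly feasible optima. DGP converges for all fixed connected graphs, smooth convex disutilities, and limits if and only if the complementary sensitivity of the unclipped loop has magnitude at most one. It converges for all uniformly jointly connected time-varying graphs if and only if that loop has a monotone step response. For gain $\kappa$ and delay $\tau$, these conditions are $\kappa\tau\le1/2$ and $\kappa\tau\le1/e$, against $\kappa\tau<\pi/2$ without clipping. If loads have two different actuator responses, then at every positive gain some fixed network is unstable. The key step is a dissipation inequality that holds for every fixed network of loads.
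\end{abstract}

\section{Introduction}
\label{sec:intro}
When a generator trips, the lost power has to be made up within seconds. Flexible loads can help, because each of them can infer the shortfall from the grid frequency. If they also compare marginal disutilities with a few neighbors, they can divide the burden efficiently~\cite{ZTL,BB}. A fast response needs a high feedback gain, however, and the feedback passes through actuators, generators, and estimators, all of which add lag. The operator must choose that gain without knowing the consumers' disutilities, their limits, or who communicates with whom.

This paper asks which gains are safe under that ignorance. We study the Distributed Gradient Projection (DGP) algorithm of Brooks and Barooah~\cite{BB}. They proved convergence to strictly feasible optima through a projected o.d.e.\ in which the graph is fixed and the mismatch is available instantly. Their conclusion lists time-varying graphs, the interconnection with generator control, and actuator dynamics as unresolved.

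The question concerns more than one algorithm. When it is driven by the measured frequency, DGP is a distributed-averaging integral controller~\cite{SDB,ZMD} with clipped integrators. For averaging controllers, sufficient stability conditions are known that allow turbine-governor dynamics~\cite{TD,KML}, allow communication delays and switching~\cite{SDF}, or require low gain~\cite{SP}. Capacity limits have been handled by primal-dual designs~\cite{WLLZM,CZL}. These works treat multi-bus grids, which we do not. To our knowledge, no condition was known to be both necessary and sufficient for global convergence over all networks of saturating loads, even with a single frequency.

As long as no load is clipped, gradient exchange leaves total consumption unchanged, so the mismatch obeys a scalar linear equation. Let $T(s)$ be the complementary sensitivity of this unclipped loop, which we assume is stable. For the continuous-time, constant-gain, noise-free algorithm with strictly feasible optima, we prove three results.
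\begin{enumerate}
\item DGP converges globally for all fixed connected graphs, smooth convex disutilities, and limits if and only if $|T(\jj\omega)|\le1$ at every frequency. Any resonant peak, however small, gives some network a periodic orbit.
\item The same holds for all uniformly jointly connected time-varying graphs if and only if the step response of $T$ is monotone.
\item Both statements assume that the loads share one actuator response, and this assumption cannot be dropped. With two different responses, no positive gain is stable for all networks.
\end{enumerate}
The o.d.e.\ of~\cite{BB} is the case $T(s)=n/(s+n)$, which meets both criteria.

The proof in~\cite{BB} measures an $\ell^1$ distance to the optimum. Our main step is to measure the $\ell^1$ distance to the rest point of \emph{every} constant input, and to integrate over the input. The result is a quadratic inequality between the loads' input and their total consumption, whose supply rate involves neither the graph nor the disutilities. This device comes from scalar conservation laws: the distances are Kruzhkov entropies~\cite{Kr}, adapted to steady states as in~\cite{AP}. The underlying $\ell^1$ contraction of monotone conservative systems is also known~\cite{CT,CLS}. What we add is the resulting input-output inequality for a network of clipped loads, and the proof that the stability condition it yields is exact.

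Two other lines of work are close. For a single integrator with saturation or hysteresis, frequency conditions of the same form are sufficient~\cite{LRT,LM}. Our limit for networks is exactly half of that classical gain bound. Also, the contrast between a peak-gain test and an impulse-response test is familiar from robust stability under unstructured perturbations~\cite{DO}. Here the destabilizing perturbation cannot be chosen freely, and has to be built from loads that run DGP.

Section~\ref{sec:statement} states the problem, and Section~\ref{sec:dgp} describes the closed loop. Section~\ref{sec:convergence} contains the results and their proofs. Section~\ref{sec:results} evaluates the criteria for standard models, and Section~\ref{sec:conc} concludes.

\section{Problem Formulation}
\label{sec:statement}
We use the allocation problem of~\cite{ZTL,BB}. The grid has one frequency and $n$ flexible loads. Load $i$ commands a change $x_i\in\Omega_i=[\underline x_i,\bar x_i]$ in its consumption, at disutility $f_i(x_i)$. After a generation step $\bar g$, the loads should solve
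\begin{equation}\label{eq:primal}
\min_{\x\in\Omega}\ f(\x):=\sum_{i=1}^n f_i(x_i)\quad\text{s.t.}\quad \one^T\x=\bar g,
\end{equation}
where $\Omega=\prod_i\Omega_i$. The mismatch is $u:=\bar g-\one^T\x$. A solution is \emph{strictly feasible} if it lies in the interior of $\Omega$.

Communication is described by weights $a_{ij}(t)=a_{ji}(t)\ge0$ and their Laplacian, $(L(t)\z)_i=\sum_j a_{ij}(t)(z_i-z_j)$. The graph is \emph{fixed} if $L$ is constant. Gradients are column vectors, inequalities between vectors are componentwise, and $a^{\pm}=\max\{\pm a,0\}$. The symbol $*$ denotes convolution over $[0,t]$. Relations involving time derivatives hold almost everywhere.

\section{Distributed Gradient Projection (DGP) in Closed Loop}
\label{sec:dgp}
Each load receives the same signal $v$, an amplified estimate of the mismatch. It integrates a share $b_i>0$ of that signal, where $\sum_ib_i=1$, and trades consumption with its neighbors according to their gradients:
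\begin{equation}\label{eq:dgp}
\begin{aligned}
\dot\x&=\Gamma_{\Omega,\x}[F(\x,v)],\\
F(\x,v)&:=-L(t)\nabla f(\x)+\bb v .
\end{aligned}
\end{equation}
The operator $\Gamma_{\Omega,\x}$ sets to zero every component that points out of $\Omega$. We write $\beta:=\min_ib_i$.

The part of $F$ that is removed is $\bnu(\x,v):=F-\Gamma_{\Omega,\x}[F]$. Thus $\nu_i=F_i^+$ if $x_i=\bar x_i$, $\nu_i=-F_i^-$ if $x_i=\underline x_i$, and $\nu_i=0$ otherwise. We call $\lambda:=\one^T\bnu$ the \emph{clipping rate}. Since $\one^TF=v$,
\begin{equation}\label{eq:udot}
\dot u=\lambda-v .
\end{equation}

\subsection{Actuator, generator, and estimator dynamics}
The commands pass through the actuators, the grid with its generator controls, and the estimator. We model this cascade by
\begin{equation}\label{eq:plant}
v(t)=\int_{[0,t]}u(t-\tau)\,h(d\tau)+w(t).
\end{equation}
Here $h$ is a real measure whose Laplace transform $H(s)$ includes the controller gain. The \emph{transient} $w$ is any bounded integrable function that tends to zero. It accounts for the initial state of the cascade, and for the fact that the generation step bypasses the actuators.

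The o.d.e.\ of~\cite{BB} has $b_i=1/n$, $H\equiv n$, and $w=0$. The iteration in~\cite{BB} uses vanishing step sizes, so its response to later contingencies fades. We keep the gain constant, as a standing reserve service would.

The Skorokhod map of a box is Lipschitz~\cite{DI}. Under the assumptions below, Picard iteration therefore gives \eqref{eq:dgp} and \eqref{eq:plant} a unique absolutely continuous solution for each $\x(0)\in\Omega$. The signals $\x$, $\dot\x$, $v$, and $\bnu$ are bounded.

\section{Convergence analysis}
\label{sec:convergence}
\begin{assumption}[Disutility]\label{as:f}
Each $f_i$ is convex and has a Lipschitz derivative on $\Omega_i$.
\end{assumption}

\begin{assumption}[Geometry]\label{as:geo}
\leavevmode
\begin{enumerate}
\item $\Omega$ is compact, Problem~\eqref{eq:primal} is feasible, and all its solutions are strictly feasible.
\item The weights are bounded and measurable. For some $t_c,a_0>0$ and all $t\ge0$,
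\[
\int_t^{t+t_c}L(\tau)\,d\tau\succeq a_0\big(I-\one\one^T/n\big).
\]
\end{enumerate}
\end{assumption}

\begin{assumption}[Loop]\label{as:loop}
\leavevmode
\begin{enumerate}
\item $\int_{[0,\infty)}(1+\tau)\,|h|(d\tau)<\infty$.
\item $s+H(s)\ne0$ whenever $\re s\ge0$.
\end{enumerate}
\end{assumption}

Assumption~\ref{as:f} allows the flat regions that motivated~\cite{BB}. For a fixed graph, Assumption~\ref{as:geo}(2) is connectivity. Assumption~\ref{as:loop}(1) covers all stable proper rational systems, with or without a delay in series. Assumption~\ref{as:loop}(2) is stability of the unclipped loop. It implies $H(0)>0$, because $s+H(s)$ is positive for large real $s$.

Let $r$ be the mismatch of the unclipped loop after a unit step, so that $\dot r=-h*r$ and $r(0)=1$. Define
\[
T(s):=\frac{H(s)}{s+H(s)},\qquad
\mu(H):=\sup_{\omega>0}\frac{-\im H(\jj\omega)}{\omega}.
\]
The step response of $T$ is $1-r$. Since
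\[
|\jj\omega+H(\jj\omega)|^2-|H(\jj\omega)|^2=\omega^2+2\omega\im H(\jj\omega),
\]
we have $\sup_\omega|T(\jj\omega)|\le1$ exactly when $\mu(H)\le1/2$.

An \emph{instance} is a choice of $n$, $\bb$, $\bar g$, disutilities, limits, and weights that satisfies Assumptions~\ref{as:f} and~\ref{as:geo}. DGP \emph{converges} on it if $\x(t)$ tends to a solution of~\eqref{eq:primal} for every $\x(0)\in\Omega$ and every transient $w$.

Our counterexamples need little of this generality. We call an instance \emph{quadratic} if all weights are $0$ or $1$, $b_i=1/n$, $f_i(x_i)=q_ix_i^2/2$ with $q_i>0$, each $\Omega_i$ is symmetric about zero, and $\bar g=0$. Its only optimum is the center of $\Omega$.

\begin{theorem}[Fixed graphs]\label{the:fixed}
Under Assumption~\ref{as:loop}, DGP converges on every instance with a fixed graph if and only if $|T(\jj\omega)|\le1$ for all $\omega$. More precisely:
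\begin{enumerate}
\item[(a)] DGP converges on every instance with a fixed graph for which $\mu(H)<(1+\beta)/2$.
\item[(b)] If $\mu(H)>1/2$, some quadratic instance with a fixed graph has a periodic trajectory on which $u$ is not constant.
\end{enumerate}
\end{theorem}

\begin{theorem}[Time-varying graphs]\label{the:varying}
Under Assumption~\ref{as:loop}, DGP converges on every instance if and only if $r$ is nonincreasing. If it is not, some quadratic instance with a piecewise constant graph has a trajectory on which $u(t)\not\to0$.
\end{theorem}

For the third result, split the loads into classes $\mathcal V_1,\mathcal V_2$ with different actuators. With $\bar g=0$, equation~\eqref{eq:plant} is replaced by
\begin{equation}\label{eq:two}
v=-h_1*\sum_{i\in\mathcal V_1}x_i-h_2*\sum_{i\in\mathcal V_2}x_i+w .
\end{equation}

\begin{theorem}[Unequal actuators]\label{the:two}
Let $h_1\ne h_2$ satisfy Assumption~\ref{as:loop}(1). For some quadratic instance with a fixed graph and some split of its loads, the optimum is an unstable equilibrium of \eqref{eq:dgp} and \eqref{eq:two}: the unclipped equations have an exponentially growing mode.
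\end{theorem}

Theorem~\ref{the:two} applies to $\kappa h_1$ and $\kappa h_2$ for every $\kappa>0$, with a network that depends on $\kappa$.

We use the following standard result on Volterra equations.

\begin{proposition}[{\cite[Ch.~3, Sec.~3]{GLS}}]\label{prop:res}
If $h$ is a finite measure and $s+H(s)\neq0$ for $\re s\ge0$, then $r$ is integrable. For locally integrable $\psi$, the solution of $\dot u=-h*u+\psi$ is $u=u(0)r+r*\psi$.
\end{proposition}

Put $\theta:=h*r=-\dot r$. Then $\theta$ is integrable, $r$ is bounded and tends to zero, $\theta$ is bounded, and $\int_0^\infty\theta=1$. By \eqref{eq:udot} and~\eqref{eq:plant},
\begin{equation}\label{eq:rep}
u=r*\lambda+u_0,\qquad v=\theta*\lambda+v_0 .
\end{equation}
The functions $u_0=u(0)r-r*w$ and $v_0=h*u_0+w$ are integrable and tend to zero.

We now state three lemmas. All lemmas are proved in Section~\ref{sec:proofs}. Call $\z\in\Omega$ a \emph{rest point of level $m$} if $\Gamma_{\Omega,\z}[F(\z,m)]=0$ for all $t$. Its clipping rate is $\one^TF(\z,m)=m$. A strictly feasible solution of~\eqref{eq:primal} has equal gradients, so it is a rest point of level $0$ for any graph.

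\begin{lemma}\label{lem:l1}
Let Assumption~\ref{as:f} hold, let $\x$ solve~\eqref{eq:dgp} for a bounded input $v$, and let $\z$ be a rest point of level $m$. Then
\begin{equation}\label{eq:l1}
\frac{d}{dt}\|\x-\z\|_1\le(1-2\beta\chi)\,|v-m|-|\lambda-m|,
\end{equation}
where $\chi=1$ if $(x_i-z_i)(v-m)<0$ for some $i$, and $\chi=0$ otherwise.
\end{lemma}

The next lemma is the central one. It does not depend on how $v$ is generated.

\begin{lemma}\label{lem:diss}
Let Assumption~\ref{as:f} hold, let $\Omega$ be compact, and let the graph be fixed. If $\x$ solves~\eqref{eq:dgp} with $|v|,|\lambda|\le M$, then for all $t\ge0$,
\begin{equation}\label{eq:diss}
\int_0^t\Big(v\dot u+\frac{1+\beta}{2}\,\dot u^2\Big)\le MD,
\end{equation}
where $D:=\sum_i(\bar x_i-\underline x_i)$.
\end{lemma}

\begin{lemma}\label{lem:opt}
Under Assumptions~\ref{as:f}--\ref{as:loop}, if $u(t)\to0$, then $\x(t)$ converges to a solution of~\eqref{eq:primal}.
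\end{lemma}

\noindent\textbf{Proof of Theorem~\ref{the:fixed}(a):}
Let $k(t):=h((t,\infty))$. This function is bounded and integrable, and it tends to zero. Substituting $u(t-\tau)=u(t)-\int_0^\tau\dot u(t-\rho)\,d\rho$ in~\eqref{eq:plant} gives
\begin{equation}\label{eq:tail}
v=H(0)u-k*\dot u+w-u(0)k .
\end{equation}
The transform of $k$ is $(H(0)-H(s))/s$. Its real part at $s=\jj\omega$ is $-\im H(\jj\omega)/\omega\le\mu(H)$. Parseval's identity, applied to $\dot u$ truncated to $[0,t]$, yields
\[
\int_0^t\dot u\,(k*\dot u)\le\mu(H)\int_0^t\dot u^2 .
\]
The signals $u$ and $\dot u$ are bounded, and $w$ and $k$ are integrable. Hence $\int_0^tv\dot u\ge-C-\mu(H)\int_0^t\dot u^2$, with $C$ independent of $t$. Lemma~\ref{lem:diss} now gives
\[
\Big(\frac{1+\beta}{2}-\mu(H)\Big)\int_0^t\dot u^2\le MD+C .
\]
So $\dot u\in L^2$. Since also $k\in L^2$, we have $k*\dot u\to0$, and \eqref{eq:tail} shows that $v-H(0)u\to0$.

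Suppose $|u(t_l)|\ge2\varepsilon>0$ along a sequence $t_l\to\infty$, and fix $S>0$. On $I_l=[t_l,t_l+S]$ we have $\int_{I_l}|\dot u|\to0$. For large $l$, therefore, $|u|\ge\varepsilon$, $uv>0$, and $|v|\ge H(0)\varepsilon/2$ throughout $I_l$.

Apply Lemma~\ref{lem:l1} with $m=0$ and $\z$ optimal. Because $\sum_i(x_i-z_i)=-u$ and $uv>0$, we have $\chi=1$ on $I_l$. Using $|v|-|\lambda|\le|\dot u|$ and integrating over $I_l$, we get
\[
-D\le\int_{I_l}|\dot u|-\beta H(0)\varepsilon S .
\]
This fails for large $S$ and $l$. Thus $u\to0$, and Lemma~\ref{lem:opt} applies.\hfill$\blacksquare$

\medskip
When the graph varies, rest points of nonzero level need not exist. Only the optimum remains available for comparison.

\medskip
\noindent\textbf{Proof of Theorem~\ref{the:varying}, sufficiency:}
Here $\theta\ge0$ and $r\ge0$. Fix a solution $\x^*$ of~\eqref{eq:primal}, and let $\delta>0$ be the least distance from any $x_i^*$ to an endpoint of $\Omega_i$. Put $\e=\x-\x^*$, $\dd=\nabla f(\x)-\nabla f(\x^*)$, and
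\[
P=\sum_ie_i^+,\quad Q=\sum_ie_i^-,\quad \lambda_\pm=\sum_i\nu_i^\pm .
\]
Then $\lambda=\lambda_+-\lambda_-$, and $\lambda_+=0$ whenever $P<\delta$.

Let $\sigma_i=1$ if $e_i>0$ and $\sigma_i=0$ otherwise, and put $\alpha=\bb^T\sg\in[0,1]$. Convexity gives
\[
\sg^TL\dd=\sum_{i,j}a_{ij}d_i(\sigma_i-\sigma_j)\ge0 .
\]
Also $\sg^T\bnu=\lambda_+$. Hence $\dot P=\sg^T\dot\e\le\alpha v-\lambda_+$.

Define $W:=P+r*\lambda_+\ge0$. The derivative of $r*\lambda_+$ is $\lambda_+-\theta*\lambda_+$, so \eqref{eq:rep} gives
\begin{equation}\label{eq:W}
\dot W\le|v_0|-(1-\alpha)(\theta*\lambda_+)-\alpha(\theta*\lambda_-).
\end{equation}
It follows that $\dot W$ and the last two terms of~\eqref{eq:W} are integrable. Moreover, $P-Q=-u$ gives
\begin{equation}\label{eq:Q}
Q=W-r*\lambda_-+u_0 .
\end{equation}

We claim that $\lambda_+$ is integrable. Choose $t_0$ with $\int_{t_0}^\infty|\dot W|<\delta/2$. If $P<\delta$ from $t_0$ on, the claim is immediate. Otherwise $P(t_1)\ge\delta$ for some $t_1\ge t_0$. Wherever $P<\delta$, we have $\dot P=\dot W+\theta*\lambda_+\ge\dot W$. So $P\ge\delta/2$ from $t_1$ on, and there $\alpha\ge\beta$.

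Consequently $\theta*\lambda_-$ is integrable. By Tonelli's theorem so is $\lambda_-$, and hence $r*\lambda_-\to0$. Since $W\ge P\ge\delta/2$, equation~\eqref{eq:Q} shows that eventually $Q>0$, and then $1-\alpha\ge\beta$. Thus $\theta*\lambda_+$ is integrable, and so is $\lambda_+$. This proves the claim.

By symmetry $\lambda_-$ is always integrable too. Then $u\to0$ by~\eqref{eq:rep}, and Lemma~\ref{lem:opt} applies.\hfill$\blacksquare$

\medskip
\noindent\textbf{Proof of Theorem~\ref{the:varying}, necessity:}
Two loads will hold opposite deviations. Part of the positive deviation is repeatedly clipped away, which excites the loop. The graph then directs the response so that both deviations are restored.

Choose $0<t_1<t_2$ with $\rho:=r(t_2)-r(t_1)>0$. Put $\eta=\min\{\rho,1\}/10$, $\bar r=\sup|r|$, and $X=3\bar r+5$. Choose $t_3>t_2+1$ with
\begin{equation}\label{eq:t3}
\int_{t_3-1}^\infty(|r|+|\dot r|)\le\eta .
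\end{equation}
For large $n$, take the quadratic instance with
\[
\begin{array}{lll}
q_i=n,&\bar x_i=X,& i=1,2,\\
q_3=1,&\bar x_3=1/n,&\\
q_i=n^4,&\bar x_i=1/n^2,& i\ge4 .
\end{array}
\]
Let $w=0$ and $\x(0)=(2,-2,0,\dots,0)^T$. Time is divided into cycles. A cycle starts at a time $t_0$ with $x_2(t_0)=-2$ and uses only the following edges.
\begin{itemize}
\item Edge $\{1,3\}$ is on from $t_0$ until its flow $\ell=nx_1-x_3$ has carried one unit. We set $\ell=0$ while it is off.
\item Each load $i\ge4$ is joined to load 2 during $[t_0+t_1,t_0+t_2]$, and to load 1 at all other times.
\item Edge $\{1,2\}$ is on from $t_0+t_3$ until $x_2=-2$. The next cycle starts then.
\end{itemize}
All constants in $O(1/n)$ below are independent of $n$ and of the cycle. The limits bound $u$, and hence $v$, uniformly in $n$. They also give
\begin{equation}\label{eq:sum}
x_1+x_2=-u+O(1/n).
\end{equation}
A load $i\ge4$ is never clipped, since its restoring term at a limit is $n^2$ and its other terms are $O(n)$. As long as loads 1 and 2 have not been clipped, $\lambda=\ell+v/n-\dot x_3$. Since $r*\dot x_3=x_3-\theta*x_3$, equation~\eqref{eq:rep} then gives $u=r*\ell+O(1/n)$.

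Assume inductively that each earlier cycle lasted at least $t_3$, did not clip loads 1 or 2, and had a nonnegative flow $\ell$ of mass one within its first unit of time. On a unit interval $I$ we have $\sup_I|r|\le\int_I(|r|+|\dot r|)$. By~\eqref{eq:t3}, the earlier cycles together contribute at most $\eta$ to $|r*\ell|$. In the current cycle, until load 1 or 2 reaches a limit,
\begin{equation}\label{eq:cycle}
\Big|u(t)-\int_{t_0}^tr(t-\tau)\ell(\tau)\,d\tau\Big|\le\eta+O(1/n).
\end{equation}

In particular $x_1(t_0)\ge1.8$. While $t\le t_0+2/n$ and less than one unit has flowed, $x_1\ge0.8-O(1/n)$, so $\ell\ge n/2$. The flow therefore ends within time $2/n$. Since $r$ is Lipschitz, for the rest of the cycle
\begin{equation}\label{eq:track}
|u(t)-r(t-t_0)|\le2\eta .
\end{equation}

During $[t_0+t_1,t_0+t_2]$, load 1 is isolated and moves by $O(1/n)$. By~\eqref{eq:sum}, the change in $x_2$ is then minus the change in $u$, up to $O(1/n)$. During the rest of $[t_0,t_0+t_3]$, load 2 is isolated and moves by $O(1/n)$. Hence
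\[
x_2(t_0+t_3)\le-2-\rho+4\eta+O(1/n)<-2 .
\]
After $t_0+t_3$ we have $|u|\le3\eta$. While $x_2\le-2$, it follows that $x_1\ge1$ and $\dot x_2\ge2n$.

These estimates give $|u|\le\bar r+2\eta$, $|x_2|\le2\bar r+3$, and $|x_1|\le3\bar r+4$ throughout. So loads 1 and 2 never reach their limits, and the cycle ends before $t_0+t_3+1$. This closes the induction.

Along this trajectory the graph is a piecewise constant function of time. In each cycle, edge $\{1,3\}$ is on for at least $1/(nX+1)$. Each load $i\ge4$ is joined to load 1 for at least $t_1$, and to load 2 for $t_2-t_1$. Thus Assumption~\ref{as:geo}(2) holds. By~\eqref{eq:track} and $r(0)=1$, the mismatch exceeds $1/2$ in every cycle.\hfill$\blacksquare$

\medskip
The remaining counterexamples use a fixed network that acts as a delay line. Take integers $J,N\ge2$ and numbers $\tau_1,\dots,\tau_J>0$. Arrange the loads in layers $0,\dots,J+1$, and join every two loads in consecutive layers by a unit edge. Let $b_i=1/n$. Layer $l$ has $n_l$ loads with quadratic disutility of curvature $q_l$, where
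\[
\begin{array}{ll}
n_0=N^{J+2},& q_0=N^{J+2},\\
n_l=N^l,& q_l=N^{-l-1}/\tau_l\quad(1\le l\le J),\\
n_{J+1}=N^{J+1},& q_{J+1}=N^{-J-2}.
\end{array}
\]
We consider trajectories on which the loads of each layer agree. Let $y_l$ be the total of layer $l$, and let $Y_l(s)$ be the transfer function from $v$ to $y_l$ without clipping. We use two versions. In the \emph{free} network all layers move. In the \emph{grounded} network the last layer is held at zero.

\begin{lemma}\label{lem:line}
In both versions, as $N\to\infty$,
\[
Y_0\to0,\qquad Y_l\to\tau_l\prod_{i=1}^l\frac1{1+\tau_is}\quad(1\le l\le J).
\]
The convergence is uniform for $s$ in compact subsets of $\{\re s\ge0,\ s\ne0\}$ and $(\tau_l)$ in compact subsets of $(0,\infty)^J$.

The grounded network is exponentially stable. For it, put $\Sigma=\sum_{l=0}^JY_l$ and $R=1-s\Sigma$. Then $\Sigma(0)>0$, $|R(\jj\omega)|<1$ for $\omega\ne0$, and $R\to\prod_{l=1}^J(1+\tau_ls)^{-1}$ in the same sense.
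\end{lemma}

\noindent\textbf{Proof of Theorem~\ref{the:fixed}(b):}
The set of $\omega>0$ with $|T(\jj\omega)|>1$ is nonempty and bounded. Fix an element $\omega$ larger than half its supremum. Then $|T(\jj p\omega)|\le1$ for all integers $|p|\ge2$.

\emph{Tuning the delay line.} Let $\zeta_0=1/T(\jj\omega)$. Let $K$ be a closed disk with center $\zeta_0$ and radius $\rho>0$, contained in $\{0<|\zeta|<1\}$. Matching first the modulus and then the phase, choose continuous positive functions $\tau_1(\zeta)$ and $\tau(\zeta)$ on $K$ with
\[
e^{-\jj\omega\tau}/(1+\jj\omega\tau_1)=\zeta .
\]
Put $\tau_2=\dots=\tau_J=\tau/(J-1)$. By Lemma~\ref{lem:line}, we can fix $J$ and then $N$ so large that
\begin{equation}\label{eq:approx}
|R(\jj\omega)-\zeta|\le\rho/2\quad\text{for all }\zeta\in K .
\end{equation}
The graph is now fixed, and the curvatures depend continuously on $\zeta$. Define
\[
\Delta:=1+H\Sigma=\frac{s+H}{s}\,(1-TR).
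\]
We have $\Delta(0)>0$ and $\Delta(\jj p\omega)\ne0$ for $|p|\ge2$. Also $\Delta(\jj p\omega)\to1$ as $|p|\to\infty$, uniformly on $K$. Hence $1/\Delta(\jj p\omega)$ is bounded over $|p|\ne1$ and $\zeta\in K$.

\emph{A fixed-point problem.} Give the loads of the last layer the limits $\pm\varepsilon$, and leave the others unconstrained for now. Let $\mathcal P$ be the set of continuous $2\pi/\omega$-periodic functions $\xi$ with $|\xi|\le\varepsilon$.

Suppose each load of the last layer follows $\xi\in\mathcal P$, and $v$ is square integrable with the same period. The other layers then have a unique periodic response. The total consumption is $\Sigma v+E\xi$, for a stable proper rational $E$ that depends continuously on $\zeta$. In terms of Fourier coefficients, the loop closes when
\begin{equation}\label{eq:balance}
\Delta(\jj p\omega)\,\hat v_p=-(HE)(\jj p\omega)\,\hat\xi_p\quad\text{for all }p .
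\end{equation}

Given $(\xi,\zeta)\in\mathcal P\times K$, set $\hat v_{\pm1}=1$ and define the other coefficients by~\eqref{eq:balance}. The resulting $v$ and $y_J$ are real and uniformly bounded in $L^2$ over a period. By dominated convergence, they depend continuously on $(\xi,\zeta)$ in that norm. The remaining equations, $p=\pm1$, reduce to $R(\jj\omega)=\zeta_0+\jj\omega E(\jj\omega)\hat\xi_1$. Accordingly, put
\[
\zeta':=\zeta_0+\zeta-R(\jj\omega)+\jj\omega E(\jj\omega)\hat\xi_1 .
\]
For small $\varepsilon$, \eqref{eq:approx} gives $\zeta'\in K$. Let $\xi'\in\mathcal P$ be the periodic solution of the equation of a load in the last layer,
\[
\dot\xi'=\Gamma_{[-\varepsilon,\varepsilon],\xi'}\big[-n_Jq_{J+1}\xi'+q_Jy_J+v/n\big].
\]
The period map of this scalar equation is a strict contraction. So $\xi'$ exists, is unique, and depends continuously in the uniform norm on the forcing in $L^2$. Its derivative is uniformly bounded in $L^2$, so the functions $\xi'$ are equicontinuous.

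By Schauder's theorem, $(\xi,\zeta)\mapsto(\xi',\zeta')$ has a fixed point. There \eqref{eq:balance} holds for all $p$. We obtain a periodic solution of \eqref{eq:dgp} and~\eqref{eq:plant}, with the transient $w(t)=\int_{(t,\infty)}u(t-t')\,h(dt')$ generated by its own past. Since $\hat v_1=1$, the mismatch is not constant. Finally, give the other loads symmetric limits that this trajectory does not reach.\hfill$\blacksquare$

\medskip
\noindent\textbf{Proof of Theorem~\ref{the:two}:}
Let $H_d=H_1-H_2$, and choose $\omega>0$ with $H_d(\jj\omega)\ne0$. For $|\zeta|\le1$, the function $\phi(t)=\frac12+\frac12\re(\zeta e^{\jj\omega t})$ takes values in $[0,1]$. Its transform is
\[
\Phi(s)=\frac1{2s}+\frac{\zeta}{4(s-\jj\omega)}+\frac{\bar\zeta}{4(s+\jj\omega)} .
\]
Put $\Psi=1+H_2/s+H_d\Phi$. For small $a>0$, the equation $\Psi(a+\jj\omega)=0$ has the form
\[
\zeta+\frac{a}{a+2\jj\omega}\,\bar\zeta=O(a),
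\]
with a right side independent of $\zeta$. It therefore has a solution with $|\zeta|\le1$. For this $\zeta$, the function $\Psi$ is analytic in $\re s>0$ and has a zero there. It is not identically zero, since it tends to $1$ as $s\to+\infty$.

Take the free network with $J=p^2$ and all $\tau_l=1/p$. For $1\le l\le J$, put a fraction $\phi_l=\lfloor n_l\phi(l/p)\rfloor/n_l$ of layer $l$ in $\mathcal V_1$. Put all other loads in $\mathcal V_2$. The transfer function from $v$ to $\one^T\x$ is $1/s$, so the characteristic function of the loop is
\begin{equation}\label{eq:char}
1+H_2/s+H_d\sum_{l=1}^J\phi_lY_l .
\end{equation}
By Lemma~\ref{lem:line}, as $N\to\infty$ the sum tends to
\[
\frac1p\sum_{l=1}^{p^2}\phi(l/p)(1+s/p)^{-l}.
\]
As $p\to\infty$, this tends to $\Phi(s)$ by dominated convergence. Both limits are locally uniform in $\re s>0$. By Hurwitz's theorem, \eqref{eq:char} has a zero $s_1$ with $\re s_1>0$ for suitable $p$ and $N$.

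Thus $v=\re e^{s_1t}$ and the corresponding exponential response of the loads solve the unclipped equations. For any positive limits, arbitrarily small multiples of this solution grow until a limit is reached.\hfill$\blacksquare$

\medskip
\noindent\textbf{Comment on the factor of two:}
Without communication, $\dot u=-\vartheta(t)v$ for some $\vartheta(t)\in[0,1]$, so $v\dot u+\dot u^2\le0$. The first part of the proof of Theorem~\ref{the:fixed}(a) then excludes periodic mismatch oscillations whenever $\mu(H)<1$. This is the type of bound known for one integrator~\cite{LRT,LM}. For $1/2<\mu(H)<1$, the oscillation of Theorem~\ref{the:fixed}(b) therefore needs both clipping and gradient exchange. Linearization at the optimum does not reveal it.

\subsection{Proofs}\label{sec:proofs}
\noindent\textbf{Proof of Lemma~\ref{lem:l1}:}
Put $\e=\x-\z$, $\dd=\nabla f(\x)-\nabla f(\z)$, and $\tilde\bnu=\bnu(\x,v)-\bnu(\z,m)$. Then
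\[
\dot\e=-L\dd+\bb(v-m)-\tilde\bnu .
\]
If $e_i>0$, then $x_i$ is above its lower limit and $z_i$ is below its upper limit, so $\tilde\nu_i\ge0$. Convexity also gives $d_i\ge0$. The signs are reversed if $e_i<0$.

Let $\sigma_i=\sgn e_i$ if $e_i\ne0$, and $\sigma_i=\sgn\tilde\nu_i$ otherwise. Then $\sigma_id_i=|d_i|$ and $\sigma_i\tilde\nu_i=|\tilde\nu_i|$ for all $i$. Since $\dot e_i=0$ almost everywhere on $\{e_i=0\}$, we have $\frac{d}{dt}\|\e\|_1=\sg^T\dot\e$. The three terms satisfy
\begin{align*}
\sg^TL\dd&=\sum_{i,j}a_{ij}\big(|d_i|-\sigma_jd_i\big)\ge0,\\
\sg^T\bb\,(v-m)&\le(1-2\beta\chi)\,|v-m|,\\
\sg^T\tilde\bnu&=\|\tilde\bnu\|_1\ge|\lambda-m| .
\end{align*}
Together they give~\eqref{eq:l1}.\hfill$\square$

\medskip
\noindent\textbf{Proof of Lemma~\ref{lem:diss}:}
Fix a real number $m$, and let $P_\Omega$ be the Euclidean projection onto $\Omega$. By Brouwer's theorem, the map $\z\mapsto P_\Omega[\z+F(\z,m)]$ has a fixed point $\z$. This is a rest point of level $m$.

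Clipping is monotone, in the sense that
\begin{equation}\label{eq:mono}
\x\le\z,\ v\le m\ \Longrightarrow\ \bnu(\x,v)\le\bnu(\z,m).
\end{equation}
Indeed, if $x_i<z_i$, then $\nu_i(\x,v)\le0\le\nu_i(\z,m)$. If $x_i=z_i$, then $F_i(\x,v)\le F_i(\z,m)$, because the neighbors' gradients are ordered. At a given position, $\nu_i$ is a nondecreasing function of $F_i$.

Suppose $v<m<\lambda$. Then $\x\le\z$ is impossible, since summing~\eqref{eq:mono} would give $\lambda\le m$. So $x_i>z_i$ for some $i$, and $\chi=1$ in Lemma~\ref{lem:l1}. The case $\lambda<m<v$ is symmetric.

Let $\chi_m(t)$ be $1$ if $m$ lies strictly between $v(t)$ and $\lambda(t)$, and $0$ otherwise. Integrating~\eqref{eq:l1} in time gives
\[
\int_0^t\Big(|\lambda-m|-|v-m|+2\beta\chi_m|v-m|\Big)\le D .
\]
The rest point no longer appears, and we integrate over $m\in[-M,M]$. For $|a|\le M$ we have $\int_{-M}^M|a-m|\,dm=a^2+M^2$. Also $\int2\chi_m|v-m|\,dm=(\lambda-v)^2$. Therefore
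\[
\int_0^t\big(\lambda^2-v^2+\beta(\lambda-v)^2\big)\le2MD .
\]
Substituting $\lambda=v+\dot u$ gives~\eqref{eq:diss}.\hfill$\square$

\medskip
\noindent\textbf{Proof of Lemma~\ref{lem:opt}:}
By~\eqref{eq:plant}, $v\to0$. Let $\x^*$ solve~\eqref{eq:primal}, so that $\nabla f(\x^*)=c\one$ for some $c$. Put $\e=\x-\x^*$, $\dd=\nabla f(\x)-c\one$, and
\[
V=f(\x)-f(\x^*)-c\,\one^T\e .
\]
Convexity gives $0\le V\le\dd^T\e$ and $d_i\nu_i\ge0$. Hence, for a constant $C$,
\begin{equation}\label{eq:V}
\dot V\le-\dd^TL\dd+C|v| .
\end{equation}

Fix $\varepsilon>0$. We claim there is $\eta>0$ such that $\int_t^{t+t_c}\dd^TL\dd\ge\eta$ for all large $t$ with $V(t)\ge\varepsilon$. Otherwise these integrals tend to zero along times $t_l\to\infty$ with $V(t_l)\ge\varepsilon$. We have
\[
\|\dot\x\|_2\le\big(\|L\|_2\,\dd^TL\dd\big)^{1/2}+|v|,
\]
so the variation of $\dd$ over $[t_l,t_l+t_c]$ tends to zero. By Assumption~\ref{as:geo}(2), the distance from $\dd(t_l)$ to the span of $\one$ then tends to zero. Since $\one^T\e=-u\to0$, we get $V(t_l)\le\dd(t_l)^T\e(t_l)\to0$, a contradiction.

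By~\eqref{eq:V}, the increase of $V$ within a late window of length $t_c$ tends to zero. By the claim, $V$ falls by at least $\eta/2$ over each late window that starts with $V\ge\varepsilon$. Thus $\limsup V\le\varepsilon$, and so $V\to0$. Every limit point of $\x$ is therefore optimal.

The optimal set is compact and interior to $\Omega$, so $\lambda=0$ from some time on. By~\eqref{eq:rep}, $v$ is integrable. For each optimal $\z$, Lemma~\ref{lem:l1} gives $\frac d{dt}\|\x-\z\|_1\le|v|$, so $\|\x-\z\|_1$ has a limit. Taking $\z$ to be a limit point of $\x$ shows that $\x(t)\to\z$.\hfill$\square$

\medskip
\noindent\textbf{Proof of Lemma~\ref{lem:line}:}
Summing the unclipped equations over layer $l$ gives
\[
\dot y_l=\sum_{l'=l\pm1}\big(n_lq_{l'}y_{l'}-n_{l'}q_ly_l\big)+\frac{n_l}{n}v ,
\]
where nonexistent layers are omitted. Thus layer $l$ passes its content to an adjacent layer $l'$ at rate $q_ln_{l'}$. For $1\le l\le J$ the forward rate is $1/\tau_l$. For $l\ge2$ the backward rate is $O(N^{-2})$. Also $n_0/n\to1$.

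The equation of layer 0 gives
\[
Y_0=\frac{n_0/n+N^JY_1/\tau_1}{s+N^{J+3}},
\]
an affine function of $Y_1$ with coefficients $O(N^{-3})$. The net flow from layer 0 to layer 1 has transfer function $n_0/n-sY_0$. After $Y_0$ is eliminated, the coefficients of the remaining equations converge uniformly to those of
\begin{align*}
sY_1&=1-Y_1/\tau_1,\\
sY_l&=Y_{l-1}/\tau_{l-1}-Y_l/\tau_l\quad(2\le l\le J),
\end{align*}
together with $sY_{J+1}=Y_J/\tau_J$ in the free case. This triangular system is nonsingular, which proves the limits of the $Y_l$. The limit of $R$ follows by telescoping.

The state matrix of the grounded network is $-L_0Q_0$. Here $L_0$ is a proper principal submatrix of a connected Laplacian, hence positive definite, and $Q_0$ is positive diagonal. So the matrix is Hurwitz. Its off-diagonal entries are nonnegative, so the $Y_l$ have nonnegative impulse responses and $\Sigma(0)>0$.

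Summing the equations of layers $0,\dots,J$ gives $R=n_{J+1}/n+Y_J/\tau_J$. Since $R(0)=1$, this is the transform of a probability measure with a nonzero absolutely continuous part. Hence $|R(\jj\omega)|<1$ for $\omega\ne0$.\hfill$\square$

\section{Results for standard models}
\label{sec:results}
\subsection{The largest safe gain}
Let $H=\kappa G$, where $G$ satisfies Assumption~\ref{as:loop}(1) and $G(0)>0$. If $\mu(H)<1$, then Assumption~\ref{as:loop}(2) holds automatically. Indeed, the maximum principle gives $\re[(H(0)-H(s))/s]\le\mu(H)$ for $\re s\ge0$, $s\neq0$, and so $\re[1+H(s)/s]>0$ there.

Among gains that stabilize the unclipped loop, those that are safe for all fixed networks are therefore exactly
\[
0<\kappa\le\frac1{2\mu(G)},
\]
with no upper limit if $\mu(G)=0$. This interval is never empty, and it is computed without any information about disutilities, limits, or the graph.

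For time-varying graphs there may be no safe gain. The step response $S$ of $H$ solves $S=\theta+\theta*S$, so $\theta\ge0$ forces $S\ge0$. A cascade whose step response is negative on some interval thus fails the criterion of Theorem~\ref{the:varying} at every stabilizing gain.

\subsection{First-order lag and pure delay}
For both $H=\kappa/(1+\tau s)$ and $H=\kappa e^{-\tau s}$, we have $\mu(H)=\kappa\tau$. With the lag, $T=\kappa/(\tau s^2+s+\kappa)$, whose step response is monotone exactly when its poles are real. With the delay, $\dot r(t)=-\kappa r(t-\tau)$, and the stability and nonoscillation thresholds are classical~\cite{HV,GL}. The exact conditions are as follows.

\begin{center}
\begin{tabular}{lcc}
\hline
& Lag & Delay\\
\hline
No clipping & any $\kappa\tau$ & $\kappa\tau<\pi/2$\\
All fixed graphs & $\kappa\tau\le1/2$ & $\kappa\tau\le1/2$\\
All time-varying graphs & $\kappa\tau\le1/4$ & $\kappa\tau\le1/e$\\
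\hline
\end{tabular}
\end{center}

For the lag, the last two conditions require damping ratios of at least $1/\sqrt2$ and $1$, respectively.

\subsection{Unequal first-order actuators}
Theorem~\ref{the:two} has a local remedy when each load knows its own lag $\tau_i$. Choose a common $\tau\ge\max_i\tau_i$, and let load $i$ filter its command by $(1+\tau_is)/(1+\tau s)$. This filter forms a convex combination of present and past commands, so it respects the limits. All loads then have the response $1/(1+\tau s)$, and Theorems~\ref{the:fixed} and~\ref{the:varying} apply.

\section{Conclusion}
\label{sec:conc}
For noise-free, continuous-time DGP with common linear dynamics, a stable unclipped loop, and strictly feasible optima, one scalar transfer function decides convergence over all networks. It must have no resonant peak when the graph is fixed, and a monotone step response when the graph varies. In this setting, the results answer the questions of~\cite{BB} on generator feedback, actuator dynamics, and time-varying communication.

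The criteria are worst-case statements. The counterexamples use many loads with widely different curvatures, and we have not shown that their oscillations attract nearby trajectories. A particular network may tolerate a larger gain, and the exact limit for a given number of loads is open. We have also not treated measurement noise, sampling, grids with several frequencies, or optima on the boundary. Lemma~\ref{lem:diss} assumes nothing about the source of $v$, so it is available for the study of nonlinear generator models as well.

\end{document}
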